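# Equilibrium and stability under regularized learning: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Mertikopoulos and Sandholm on reinforcement learning with regularization. It states that stationary points, limit points of convergent orbits and Lyapunov stable points are Nash equilibria, and that strict equilibria are asymptotically stable. The proof covers all penalty functions, whether or not they are steep or decomposable, and uses no Lyapunov function, Bregman divergence or Fenchel coupling. Its main step compares a player's current strategy with that player's initial strategy. This gives a linear stability estimate, and a region of attraction, that do not depend on the penalty functions.

## 1. Introduction

In regularized learning, each player records the cumulative payoff of every action and plays the mixed strategy that maximizes expected cumulative payoff minus a convex penalty. With an entropic penalty, play follows the replicator dynamics, whose relation to Nash equilibrium is described by the "folk theorem" of evolutionary game theory (Hofbauer and Sigmund [8]). Mertikopoulos and Sandholm [11, Theorem 5.2] extended the folk theorem to arbitrary penalty functions, following work of Coucheney, Gaujal and Mertikopoulos [4] on steep, decomposable ones. This is the theorem that we reprove.

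Its hardest part is the asymptotic stability of strict equilibria. Stability concerns mixed strategies, but the dynamics act on scores, and the map from scores to strategies need not be injective or surjective. The proof in [11] builds an energy function on scores, the Fenchel coupling, and shows that its small sublevel sets are forward invariant. It must then show that these sets correspond to neighborhoods of the equilibrium. For this, the coupling is identified with a Bregman divergence, whose continuity at the boundary of the simplex rests on a lemma of Kiwiel [11, Propositions C.2 and C.3].

Later work extends the result in several directions. Mertikopoulos and Zhou [12] use the Fenchel coupling for continuous action sets, where the required continuity becomes a "reciprocity" hypothesis. Flokas et al. [5] study the converse implication. For decomposable penalties, Boone and Mertikopoulos [3] and Abbadi, Laraki and Mertikopoulos [1] treat faces that are closed under better replies. The energy function of [1] reduces to the Fenchel coupling when the face is a point.

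Our proof needs no energy function, and so no transfer of neighborhoods between scores and strategies. It uses two facts about the payoffs accumulated during $[0,t]$. Against these payoffs, the strategy played at time $t$ is *a)* optimal up to a constant, and *b)* at least as good as the strategy played at time $0$. Near a strict equilibrium, the cumulative loss of a strategy is comparable to $t$ times its distance from the equilibrium. Hence *a)* gives attraction and *b)* gives stability. Fact *a)* also gives the necessity of Nash equilibrium and the elimination of dominated strategies.

Neither fact is new. The first expresses the link with perturbed best responses found by Hofbauer, Sorin and Viossat [9]; see also [11, Proposition 6.4] and Hadikhanloo et al. [7]. The second is the monotonicity of subdifferentials (Rockafellar [13, §24]). Anagnostides et al. [2, Lemma 3.1] use a strong form of it between consecutive iterates in potential games. The step that we have not seen elsewhere is to apply it over the whole interval $[0,t]$, with a two-sided bound on payoff gaps, to obtain Lyapunov stability.

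**Paper Outline.** Section 2 fixes the setting, and Section 3 proves the two facts above. Section 4 treats dominated strategies. Section 5 proves the main theorem and can be read directly after Section 3. Section 6 records the standard argument for time averages in zero-sum games, the remaining result announced in the abstract of [11]. Two textbook properties of choice maps are checked in the appendix.

## 2. Preliminaries

### 2.1. Notation

We write $\langle y|x\rangle=\sum_\alpha y_\alpha x_\alpha$, and $\|\cdot\|$ is the Euclidean norm. The simplex of probability distributions on a finite set $\mathcal S$ is $\Delta(\mathcal S)$, and its vertices are identified with the elements of $\mathcal S$.

### 2.2. Games in normal form

Fix a finite game with players $k=1,\dots,N$ and action sets $\mathcal A_k$. Let $\mathcal X_k=\Delta(\mathcal A_k)$ and $\mathcal X=\prod_k\mathcal X_k$, and let $u_k\colon\mathcal X\to\mathbb R$ be the multilinear payoff function of player $k$. The payoff vector $v_k(x)$ has entries $v_{k\alpha}(x)=u_k(\alpha;x_{-k})$, so $\langle v_k(x)|p_k\rangle=u_k(p_k;x_{-k})$.

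A profile $x^*$ is a *Nash equilibrium* if each $x_k^*$ maximizes $\langle v_k(x^*)|\cdot\rangle$ on $\mathcal X_k$. It is *strict* if each of these maximizers is unique, in which case each $x_k^*$ is a vertex.

### 2.3. Penalty functions and choice maps

A *penalty function* is a continuous function $h_k\colon\mathcal X_k\to\mathbb R$ that is strongly convex: for some $K>0$,

$$
h_k(sp+(1-s)q)\le sh_k(p)+(1-s)h_k(q)-\tfrac12Ks(1-s)\|p-q\|^2
$$

for all $p,q\in\mathcal X_k$ and $s\in[0,1]$. Smoothness on the relative interior of each face is also assumed in [11], but we will not need it. The associated *choice map* is

$$
Q_k(y_k)=\operatorname*{arg\,max}_{p_k\in\mathcal X_k}\{\langle y_k|p_k\rangle-h_k(p_k)\},\qquad y_k\in\mathbb R^{\mathcal A_k}.
$$

The map $Q=(Q_1,\dots,Q_N)$ is Lipschitz and its image is dense in $\mathcal X$ (Proposition A.1).

## 3. The reinforcement learning dynamics

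### 3.1. Definition

The scores $y_k$ and the strategies $x_k$ evolve according to

$$
\dot y_k=v_k(x),\qquad x_k=Q_k(y_k).\tag{RL}
$$

The vector field $v\circ Q$ is globally Lipschitz, so each initial score $y(0)$ determines exactly one solution on $[0,\infty)$. We call the continuous curve $x(t)=Q(y(t))$ an *orbit*. The payoffs accumulated along it are

$$
w_k(t)=y_k(t)-y_k(0)=\int_0^t v_k(x(s))\,ds.
$$

### 3.2. Basic estimates

**Lemma 3.1.** *For every orbit there is a constant $C$ such that, for all $k$ and all $t\ge0$,*

$$
\langle w_k(t)\,|\,p_k-x_k(t)\rangle\le C\quad\text{for every }p_k\in\mathcal X_k,\tag{3.1}
$$

$$
\langle w_k(t)\,|\,x_k(0)-x_k(t)\rangle\le 0.\tag{3.2}
$$

*Proof.* Let $g_k=h_k-\langle y_k(0)|\cdot\rangle$. By definition, $x_k(t)$ maximizes $\langle w_k(t)|\cdot\rangle-g_k$ on $\mathcal X_k$, so

$$
\langle w_k(t)\,|\,p_k-x_k(t)\rangle\le g_k(p_k)-g_k(x_k(t)).
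$$

The right side is at most $C=\max_k(\max g_k-\min g_k)$. It is at most $0$ for $p_k=x_k(0)$, because $x_k(0)$ minimizes $g_k$. ∎

## 4. Elimination of dominated strategies

Set $\mathcal A_k^0=\mathcal A_k$. Given the sets $\mathcal A_k^j$, let $\mathcal X^j=\prod_k\Delta(\mathcal A_k^j)$. We say that $p_k\in\mathcal X_k$ is *dominated at round $j$* if some $p_k'\in\mathcal X_k$ satisfies

$$
\langle v_k(x)\,|\,p_k'-p_k\rangle>0\quad\text{for all }x\in\mathcal X^j.
$$

Deleting from $\mathcal A_k^j$ the actions dominated at round $j$ gives $\mathcal A_k^{j+1}$. A strategy $p_k$ *becomes extinct* along an orbit if $\min\{x_{k\alpha}(t):\alpha\in\operatorname{supp}p_k\}\to0$.

**Theorem 4.1** ([11, Theorem 4.1]). *A mixed strategy that is dominated at some round becomes extinct along every orbit.*

The proof shifts probability from the dominated strategy to the one that dominates it. For pure strategies this device appears in [11, Proposition A.1], and a corresponding quantitative bound is [2, Lemma 4.1].

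*Proof.* We use induction on the round $j$. Suppose that all actions outside the sets $\mathcal A_\ell^j$ become extinct, which is vacuous for $j=0$. Let $p_k'$ dominate $p_k$ at round $j$. Since $x(t)$ approaches the compact set $\mathcal X^j$, we have $\liminf_t\langle v_k(x(t))|p_k'-p_k\rangle>0$. Hence $\langle w_k(t)|p_k'-p_k\rangle\to\infty$.

Let $m(t)=\min\{x_{k\alpha}(t):\alpha\in\operatorname{supp}p_k\}$. The point $x_k(t)+m(t)(p_k'-p_k)$ lies in $\mathcal X_k$, and (3.1) at this point reads

$$
m(t)\,\langle w_k(t)\,|\,p_k'-p_k\rangle\le C.
$$

Thus $m(t)\to0$. This applies in particular to the actions deleted at round $j$, which completes the induction. ∎

## 5. Equilibrium, stability and convergence

We use the stability notions of [11]. Different initial scores can produce the same $x(0)$, and each condition below must hold for all of them.

**Definition 5.1.** A point $x^*\in\mathcal X$ is:

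1. *stationary* if it belongs to $\operatorname{im}Q$ and every orbit starting at $x^*$ is constant;
2. *Lyapunov stable* if each neighborhood $U$ of $x^*$ contains all orbits that start in some neighborhood $V$ of $x^*$;
3. *attracting* if all orbits that start in some neighborhood of $x^*$ converge to $x^*$;
4. *asymptotically stable* if both 2 and 3 hold.

**Theorem 5.2** ([11, Theorem 5.2]). *For every finite game and every choice of penalty functions, the dynamics* (RL) *have the following properties.*

I. *The stationary points are exactly the Nash equilibria that lie in $\operatorname{im}Q$.*

II. *The limit of a convergent orbit is a Nash equilibrium.*

III. *Every Lyapunov stable point is a Nash equilibrium.*

IV. *Every strict Nash equilibrium is asymptotically stable.*

As in [11, Proposition 5.3], the three assertions that a point is an equilibrium reduce to a single statement. Here it follows directly from (3.1).

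**Proposition 5.3.** *If $x^*$ is not a Nash equilibrium, some neighborhood of $x^*$ contains no orbit.*

*Proof.* Choose $k$, $p_k$ and $\delta>0$ with $\langle v_k(x^*)|p_k-x_k^*\rangle>\delta$. By continuity, $x^*$ has a neighborhood $U$ such that $\langle v_k(x)|p_k-x_k'\rangle\ge\delta$ for all $x,x'\in U$. Suppose that an orbit stays in $U$. Take $x=x(s)$ and $x'=x(t)$, and integrate over $s\in[0,t]$. By (3.1), $\delta t\le C$ for all $t$, which is impossible. ∎

*Proof of Theorem 5.2.*

**Part I.** A stationary point is itself an orbit, so it is a Nash equilibrium by Proposition 5.3. Conversely, let $x^*$ be a Nash equilibrium and let $Q(y(0))=x^*$. For $t\ge0$, the strategy $x_k^*$ maximizes both $\langle y_k(0)|\cdot\rangle-h_k$ and $t\langle v_k(x^*)|\cdot\rangle$, so it maximizes their sum. Thus $Q(y(0)+tv(x^*))=x^*$. It follows that $y(0)+tv(x^*)$ is the solution of (RL) from $y(0)$, and its orbit is constant.

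**Parts II and III.** Every neighborhood of the limit of an orbit contains a tail of that orbit, which is again an orbit. Every neighborhood of a Lyapunov stable point contains an orbit, because $\operatorname{im}Q$ is dense. Proposition 5.3 applies in both cases.

**Part IV.** Let $x^*=(\alpha_1^*,\dots,\alpha_N^*)$ be a strict equilibrium. We measure distance from it by

$$
d_k(x_k)=1-x_{k\alpha_k^*}=\tfrac12\|x_k-x_k^*\|_1,\qquad d(x)=\max_k d_k(x_k).
$$

By strictness and continuity, there are $r>0$ and $0<a\le b$ such that

$$
a\le v_{k\alpha_k^*}(x)-v_{k\mu}(x)\le b\quad\text{for all }k\text{ and }\mu\ne\alpha_k^*,\text{ whenever }d(x)\le r.\tag{5.1}
$$

Consider a time $t>0$ such that $d(x(s))\le r$ for all $s\in[0,t]$. Multiply (5.1) by $p_{k\mu}$, sum over $\mu\ne\alpha_k^*$ and integrate along the orbit. This gives

$$
at\,d_k(p_k)\le\langle w_k(t)\,|\,x_k^*-p_k\rangle\le bt\,d_k(p_k)\quad\text{for all }p_k\in\mathcal X_k.
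$$

Together with (3.2), these bounds yield

$$
at\,d_k(x_k(t))\le\langle w_k(t)\,|\,x_k^*-x_k(t)\rangle\le\langle w_k(t)\,|\,x_k^*-x_k(0)\rangle\le bt\,d_k(x_k(0)).
$$

By (3.1), the second term of this chain is also at most $C$. Therefore

$$
d(x(t))\le\min\Big\{\frac ba\,d(x(0)),\ \frac{C}{at}\Big\}.\tag{5.2}
$$

Now assume $d(x(0))<ar/b$. If $d(x(t))$ ever reached $r$, then (5.2) would hold at the first such time and give $d(x(t))<r$, a contradiction. So (5.2) holds for all $t>0$. Its first bound shows that $x^*$ is Lyapunov stable, and its second shows that $x^*$ is attracting. ∎

*Remark 5.1.* The numbers $a$, $b$ and $r$ depend only on the game and on $x^*$. The set $\{d<ar/b\}$ is thus a region of attraction for all penalty functions at once. The penalties and initial scores otherwise affect (5.2) only through $C$. For decomposable penalties, rates adapted to the penalty are given in [11, Proposition 5.4].

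The proof does not assert that $d$ decreases along orbits, and in general it does not. The next example shows that no smaller factor can replace $b/a$ in (5.2) for all penalty functions.

*Example 5.1.* Consider one player with three actions and constant payoff vector $v=(0,-a,-b)$, where $0<a<b$. The first action is a strict equilibrium. Fix $\rho\in(1,b/a)$ and let $z=(1-\rho,\rho,-1)$, so that $\langle v|z\rangle=b-a\rho>0$. The matrix

$$
M=I-\frac{zz^\top}{\|z\|^2}+\frac{vv^\top}{\langle v|z\rangle}
$$

is positive definite and satisfies $Mz=v$. For the penalty $h(x)=\frac12x^\top Mx$, we have $Q(Mx)=x$ for all $x$ in the simplex.

Let $0<\varepsilon\le1/\rho$, $x(0)=(1-\varepsilon,0,\varepsilon)$ and $y(0)=Mx(0)$. Then $y(t)=M(x(0)+tz)$, so $x(\varepsilon)=(1-\rho\varepsilon,\rho\varepsilon,0)$. Hence $d(x(\varepsilon))=\rho\,d(x(0))$, however small $\varepsilon$ is.

## 6. Time averages in zero-sum games

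The following is proved in [11, Proposition 6.2] for games with an interior equilibrium. We claim no novelty for this section: the proof is the usual no-regret argument of Freund and Schapire [6], with the continuous-time regret bound of Kwon and Mertikopoulos [10]. The other results on time averages in [11] do not use the Fenchel coupling, and we do not revisit them.

**Proposition 6.1.** *In a two-player zero-sum game, the time average $\bar x(t)=t^{-1}\int_0^tx(s)\,ds$ of any orbit approaches the set of Nash equilibria.*

*Proof.* With $g_k$ as in Lemma 3.1, let $\Phi_k(t)=\max_{p_k}\{\langle w_k(t)|p_k\rangle-g_k(p_k)\}$. The maximum is attained at $x_k(t)$, so

$$
\langle w_k(t)-w_k(s)\,|\,x_k(s)\rangle\le\Phi_k(t)-\Phi_k(s)\le\langle w_k(t)-w_k(s)\,|\,x_k(t)\rangle.
$$

It follows that $\dot\Phi_k(t)=u_k(x(t))$. Hence $\Phi_1+\Phi_2$ keeps its initial value $-\min g_1-\min g_2$. With two players, $w_k(t)=t\,v_k(\bar x(t))$, so for every $p\in\mathcal X$,

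$$
t\,[u_1(p_1,\bar x_2(t))+u_2(\bar x_1(t),p_2)]\le\sum_{k=1,2}[\Phi_k(t)+g_k(p_k)]\le2C.
$$

Every limit point $x^*$ of $\bar x(t)$ therefore satisfies $u_1(p_1,x_2^*)+u_2(x_1^*,p_2)\le0$ for all $p$. Taking $p_2=x_2^*$, and then $p_1=x_1^*$, shows that $x^*$ is a Nash equilibrium. The claim follows because $\mathcal X$ is compact. ∎

## Appendix A. Basic properties of choice maps

We drop the player index. Let $h$ be a penalty function on a simplex $\Delta$, with choice map $Q$.

**Proposition A.1.** *The map $Q$ is Lipschitz, and its image contains the relative interior of $\Delta$.*

*Proof.* Let $x=Q(y)$, $x'=Q(y')$ and $f=\langle y|\cdot\rangle-h$. Optimality of $x$ and strong convexity give

$$
f(x)\ge f\big(\tfrac12(x+x')\big)\ge\tfrac12f(x)+\tfrac12f(x')+\tfrac K8\|x-x'\|^2,
$$

so $f(x)-f(x')\ge\frac K4\|x-x'\|^2$. Adding the same inequality with $y$ and $y'$ exchanged yields $\langle y-y'|x-x'\rangle\ge\frac K2\|x-x'\|^2$. Hence $\|x-x'\|\le\frac2K\|y-y'\|$.

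A proper convex function has a subgradient at each point of the relative interior of its domain [13, Theorem 23.4]. So for $x$ in the relative interior of $\Delta$, there is a $y$ with $h(p)\ge h(x)+\langle y|p-x\rangle$ for all $p\in\Delta$. This says that $x=Q(y)$. ∎
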